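# Finitely Representable Eckart–Young Approximations of Polynomial Quasitubal Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the quasitubal SVD gives a best low rank approximation in operator norm, but the truncation usually has no finite representation. We show that the same error can be attained by a finite tensor. Let $X$ be a complex tensor that is a polynomial of degree $n$ in a unitary quasitube whose spectrum is the whole unit circle, and let $\gamma>0$ be its optimal error at q-rank $r$. Then $\gamma$ is attained exactly by a Laurent polynomial of q-rank at most $r$ and degree $O(n\|X\|_{\rm op}/\gamma)$. It is also attained by projecting onto at most $r$ polynomial slices of degree $n$. Neither bound involves the dimensions, the rank or a singular value gap, and both are sharp, the first up to a constant. A piecewise version holds for implicit rank. For square summable tubes under linear convolution, we also determine the worst-case rate at which a finite left factor approaches the optimal Hilbert space error, for Sobolev smoothness up to two.

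## 1 Introduction

Convolutional filters, delay systems and multichannel time series are naturally described by matrices whose entries are sequences. Tubal tensor algebra treats such entries as scalars [13, 15]. Its main attraction is that truncations of the tubal SVD are optimal low rank approximations [14, 15]. For finite dimensional tubes, the scope of this result is now understood. Mor [18] identified the transforms for which it holds, and Hoyos and Kileel [12] did the same for finite dimensional $*$-algebras.

Mor and Avron [19] treated infinite dimensional tubes by introducing quasitubes, and proved two Eckart–Young theorems. The first gives optimality in operator norm for every quasitubal tensor, with a minimizer that is generally an infinite object. The second gives a finitely representable minimizer, but only when the slices in the transform domain are square summable. They observe that their finite truncations cannot approximate even the identity. Thus it remained unclear whether a tensor whose slices do not decay can have an approximation that is both optimal and finite.

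We study this question for tensors given by finitely many coefficients, $X=\sum_{k=0}^nX_k\boldsymbol z^k$, where $\boldsymbol z$ is a unitary quasitube such as a delay. The difficulty is that singular values cross. At a crossing the truncated SVD can jump, and then it is not even a uniform limit of polynomials. We therefore look for a different minimizer.

Suppose that the spectrum of $\boldsymbol z$ is the whole circle, and let $\gamma_r$ be the optimal error among *all* quasitubal tensors of q-rank at most $r$. Our main result (Theorem 5.1) implies that, for an absolute constant $c$,
$$
\gamma_r\ \le \min_{\substack{\text{q-rank}\,Y\le r\\ \deg Y\le N}}\|X-Y\|_{\rm op}\ \le\ \max\Big\{\gamma_r,\ c\,\frac nN\,\|X\|_{\rm op}\Big\}. \tag{1.1}
$$
So finiteness costs nothing once $N\ge cn\|X\|_{\rm op}/\gamma_r$, and this threshold has the right order. If one inverse of size at most $r\times r$ is allowed in the representation, a left factor of degree $n$ suffices. Such degree bounds on the left factor are false for the finite t-product (Proposition 5.4). Theorem 5.3 treats implicit rank, and Theorem 6.1 treats the Hilbert space norm under linear convolution.

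Several lines of work are close to ours. Nearest matrix polynomials of prescribed rank and degree are studied in [4, 9], in the Frobenius norm and by iterative methods. Frequency-wise truncation in the Hilbert space norm is Brillinger's dynamic principal component analysis [2, 11], and a version with finite loadings appears in [20]. Our algebraic step adapts the removal of zeros used to factor Hermitian matrix polynomials of constant signature [10, 23]. Ran and Rodman [21] extended such factorizations to nonconstant signature, which yields polynomial majorants of low rank. For linear pencils, a related statement underlies the convexity of higher rank numerical ranges [16, 22]. The main new ingredient here is a majorant whose degree *and norm* are bounded independently of the dimension (Theorem 4.1). To our knowledge, neither this bound nor (1.1) was known.

## 2 Preliminaries

### 2.1 Notations and Basic Definitions

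All scalars are complex, and $\mathbb T$ is the unit circle. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j$ for singular values, and $\nu(H)$ for the number of positive eigenvalues of a Hermitian matrix. If $A$ has full column rank, $P_A=A(A^*A)^{-1}A^*$; this is zero if $A$ has no columns. Constants in $\lesssim$ and $O(\cdot)$ are absolute.

A **Laurent polynomial of degree at most $n$** is a matrix function $F(\zeta)=\sum_{|k|\le n}F_k\zeta^k$. It is a **polynomial** if no negative powers occur. We put $F^*(\zeta)=\sum F_k^*\zeta^{-k}$, which is the pointwise adjoint on $\mathbb T$.

We use the matrix Fejér–Riesz theorem [6]: an $m\times m$ Laurent polynomial of degree at most $n$ that is positive semidefinite on $\mathbb T$ equals $B^*B$ for an $m\times m$ polynomial $B$ of degree at most $n$.

For $w\in\mathbb T$ let $\rho_w(\zeta)=1+n|\zeta-w|$. If $F$ has degree at most $n$ and $\|F\|\le\beta\rho_w^2$ on $\mathbb T$, then
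$$
\Big\|\frac{d}{d\theta}F(e^{i\theta})\Big\|\lesssim\beta n\qquad\text{whenever } n|e^{i\theta}-w|\le1. \tag{2.1}
$$
To see this, take a Schwartz function $K$ whose Fourier transform is $1$ on $[-1,1]$. The derivative equals $n\int K'(u)F(e^{i(\theta-u/n)})\,du$.

### 2.2 Quasitubal Tensor Algebra

Let $\mathcal H$ be a separable Hilbert space with a unitary transform onto $L^2(\Omega,\mu)$, where $\mu$ is $\sigma$-finite. A **quasitube** is an operator on $\mathcal H$ that becomes multiplication by a bounded function in the transform domain. The setting of [19] is $\Omega=\mathbb Z$ with counting measure.

A quasitubal tensor $X$ is an $m\times p$ matrix of quasitubes. Its slices are denoted by $\widehat X(\omega)$. Products and adjoints act slice by slice, and we write the tubal product as juxtaposition. The operator norm is $\|X\|_{\rm op}=\operatorname{ess\,sup}\|\widehat X\|$.

**Ranks and best approximation.** The **q-rank** of $X$ is $\operatorname{ess\,sup}\operatorname{rank}\widehat X$, and its **implicit rank** is $\int\operatorname{rank}\widehat X\,d\mu$. By the matrix Eckart–Young theorem, every $Y$ of q-rank at most $r$ satisfies
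$$
\|X-Y\|_{\rm op}\ge\gamma_r(X):=\operatorname{ess\,sup}\sigma_{r+1}(\widehat X). \tag{2.2}
$$
The truncated SVD attains this bound. For counting measure this is [19, Section 5.3]. In general one also uses that a unitary diagonalization of a Hermitian matrix can be chosen as a Borel function of the matrix [1].

### 2.3 Shifts and Finite Tensors

A **shift** is a unitary quasitube $\boldsymbol z$. It is **full** if its spectrum is $\mathbb T$. A tensor is **finite** if it is a Laurent polynomial in $\boldsymbol z$, and we use the same letter for the tensor and the Laurent polynomial. For a full shift and a finite $X$,
$$
\|X\|_{\rm op}=\max_{\mathbb T}\|X(\zeta)\|,\qquad \gamma_r(X)=\max_{\mathbb T}\sigma_{r+1}(X(\zeta)).
$$

One example is the unit delay on $\ell_2(\mathbb Z)$, with the Fourier transform onto $L^2(\mathbb T)$. The product is then linear convolution, and finite tensors are those with finitely supported tubes.

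Every algebra of [19] also has a full shift, namely $\widehat z_k=e^{ik}$. For the Fourier basis of periodic functions, this is translation by an irrational fraction of the period. Here a finite $X$ has $\|X-Y\|_{\rm op}\ge\|X\|_{\rm op}$ for every $Y$ of finite implicit rank, because the points $e^{ik}$ remain dense after finitely many are removed. So truncation to finitely many slices, as in [19, Section 7], makes no progress on such a tensor.

## 3 Hermitian Polynomials with Few Positive Eigenvalues

The inequality $\sigma_{r+1}(X)\le\gamma$ says that $\nu(XX^*-\gamma^2I)\le r$. We first show that a pointwise bound of this kind has a polynomial certificate.

**Theorem 3.1.** *Let $\Gamma$ be $\mathbb T$ or a closed arc of positive length, and let $0\le r\le m$. Let $H=H^*$ be an $m\times m$ Laurent polynomial of degree at most $n$, with $\nu(H)\le r$ on $\Gamma$. There is a polynomial $A$ of degree at most $n$, with at most $r$ columns and full column rank on $\mathbb T$, such that*
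$$
v^*H(\zeta)v\le0\qquad\text{whenever }\zeta\in\Gamma\text{ and }A(\zeta)^*v=0. \tag{3.1}
$$

Before the proof we need a reduction lemma. A *form* is a homogeneous polynomial in two variables, and a form of negative degree is zero. On matrices of forms, $*$ transposes and conjugates the coefficients. Points are taken in the projective line.

A matrix $\Psi=\Psi^*$ has *weights* $\kappa_i\in\mathbb Z$ if $\Psi_{ij}$ is a form of degree $\kappa_i+\kappa_j$. Let $\Phi$ have weights $n_j$. A *representation* of $\Phi$ is an identity $\Phi=M^*\Psi M$ in which $\Psi$ has weights $\kappa_i$, each $M_{ij}$ is a form of degree $n_j-\kappa_i$, and $M$ has full row rank outside a finite set. In particular, $\nu(\Psi)=\nu(\Phi)$ at all but finitely many real points.

**Lemma 3.2.** *Let $\Phi=M^*\Psi M$ be a representation with $\det\Psi(\xi)=0$. Suppose that $\xi$ is not real, or that $\nu(\Phi)$ has the same value on both sides of $\xi$. Then there is a representation in which one weight is lower by one and the others are unchanged.*

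*Proof.* Choose nonzero linear forms $\ell,\ell'$ with $\ell(\xi)=0$ and $\ell'(\xi)=1$, real if $\xi$ is real. Choose $0\neq v\in\ker\Psi(\xi)$.

If $\xi$ is real, we also require $v^*\partial\Psi(\xi)v=0$, where $\partial$ is a real derivative transversal to $\xi$. Such a $v$ exists. Otherwise $\partial\Psi(\xi)$ is definite on the kernel, and the Schur complement onto the kernel at displacement $t$ is $t\,\partial\Psi(\xi)|_{\ker}+O(t^2)$. Then $\nu(\Psi)$ differs on the two sides of $\xi$, contrary to the assumption.

Among the indices with $v_i\ne0$, choose one of largest weight, and scale so that $v_i=1$. Put $u_j=v_j(\ell')^{\kappa_i-\kappa_j}$, and let $E$ be the identity with column $i$ replaced by $u$. Then $E^{-1}=2I-E$, and $E^*\Psi E$ has the same weights as $\Psi$. Its column $i$ is divisible by $\ell$, and its row $i$ by $\ell^*$.

The diagonal entry $u^*\Psi u$ is divisible by $\ell\ell^*$. For nonreal $\xi$ the two factors are coprime, and for real $\xi$ our choice of $v$ gives a double zero. Hence $E^*\Psi E=\Delta^*\Psi'\Delta$, where $\Delta$ is the identity with entry $(i,i)$ replaced by $\ell$. The pair $\Psi'$ and $M'=\Delta E^{-1}M$ is a representation with weight $\kappa_i-1$ in position $i$. ∎

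*Proof of Theorem 3.1.* Substitute $\zeta=(x+iy)/(x-iy)$ and multiply $H$ by $(x^2+y^2)^n$. Now $H$ has all weights equal to $n$, and $\mathbb T$ is the real projective line. If $\Gamma\ne\mathbb T$, a real linear change of variables makes $\Gamma=\{xy\ge0\}$.

*Step 1: padding.* The function $\nu(H)$ is constant between finitely many points. Any pattern of signs on the intervening arcs has an even number of changes, so it is realized by a real form of even degree. We can therefore choose an $m\times m$ diagonal matrix $D$ of such forms so that, outside a finite set, $\Phi=H\oplus D$ has $\nu(\Phi)=r$ on $\Gamma$ and $\nu(\Phi)=m$ off $\Gamma$.

*Step 2: removing zeros.* Start from $M=I$. Apply Lemma 3.2 as long as $\det\Psi$ vanishes at a point other than an endpoint of $\Gamma$. Whenever $\Psi$ has a zero row, delete that row and column, and the corresponding row of $M$. The process stops, because weights never increase and a sufficiently negative weight forces a zero row. If $\Gamma=\mathbb T$, then $\det\Psi$ is now a nonzero constant.

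*Step 3: endpoints.* If $\Gamma\neq\mathbb T$, then $\det\Psi$ is a monomial. Substitute $(x,y)=(s^2,t^2)$, which doubles the weights and maps the real line onto $\Gamma$. We maintain the property
$$
\Psi(s,-t)=\Sigma\Psi(s,t)\Sigma,\qquad M(s,-t)=\Sigma M(s,t), \tag{3.2}
$$
for some diagonal sign matrix $\Sigma$, initially $I$. By homogeneity, (3.2) is equivalent to the same property for $s\mapsto-s$, with signs $(-1)^{\kappa_i}\Sigma_{ii}$.

If $\Psi(1,0)$ is singular, choose a null vector $v$ with $\Sigma v=\pm v$. Perform the construction of Lemma 3.2 with $\ell=t$ and $\ell'=s$. It applies because $u^*\Psi u$ is even in $t$ and vanishes at $t=0$. The matrix $E$ is independent of $t$ and commutes with $\Sigma$, so (3.2) persists with one sign reversed. The determinant is divided by $t^2$. Repeating this, and doing the same at $(0,1)$, again makes $\det\Psi$ a nonzero constant.

*Step 4: extracting $A$.* In both cases $\sum\kappa_i=0$, and $\nu(\Psi)=r$ at every real point. Some term of the determinant is nonzero, so there is a permutation $\pi$ with $\kappa_i+\kappa_{\pi(i)}\ge0$ for all $i$. Summing shows that these are all equalities. Hence there are as many positive weights as negative ones, say $h$ of each.

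The block $\Psi_0$ on the coordinates of weight zero is constant. Suppose that $w$ vanishes on the coordinates of positive weight. Since forms of negative degree vanish,
$$
w^*\Psi w=w_0^*\Psi_0w_0,
$$
where $w_0$ is the part of $w$ of weight zero.

Let $e_1,\dots,e_b$ be an orthonormal eigenbasis of the positive spectral subspace of $\Psi_0$. In the case of Step 3, take these to be eigenvectors of $\Sigma$ as well. The form $\Psi$ is nonnegative on the span of the $e_j$ and the $h$ coordinates of negative weight. Since $\Psi$ is invertible, $h+b\le r$.

Let $M_1$ consist of the first $m$ columns of $M$, so that $H=M_1^*\Psi M_1$. Take as the rows of $A^*$ the $h$ rows of $M_1$ of positive weight and the $b$ rows $e_j^*M_1$. Then $A^*v=0$ implies $v^*Hv\le0$.

For $\Gamma=\mathbb T$, each column of $A$ consists of forms of one degree $d\le n$. For an arc, (3.2) shows that each column is a monomial in $s,t$ times such a column of forms in $x,y$, and we discard the monomial. Division by a power of the original linear form $x-iy$ now turns each column into a polynomial in $\zeta$ of degree at most $n$. Thus (3.1) holds outside a finite set.

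Finally, keep a maximal set of columns that is independent over $\mathbb C(\zeta)$, and reduce as for minimal bases [8]. If $A(\zeta_0)c=0$ with $c\neq0$, replace a column of largest degree in the support of $c$ by $Ac/(\zeta-\zeta_0)$. This lowers the total degree and preserves the range away from $\zeta_0$. Eventually $A$ has full column rank everywhere. Then $P_A$ is continuous, so $(I-P_A)H(I-P_A)\preceq0$ extends to all of $\Gamma$. ∎

## 4 Bounded Majorants of Low Rank

The matrix $A$ of Theorem 3.1 may be arbitrarily ill conditioned, so it gives no uniform way to replace $P_A$ by a polynomial. The following theorem removes this obstacle.

**Theorem 4.1.** *Let $n\ge1$ and $1\le r\le m$. Let $H=H^*$ be an $m\times m$ Laurent polynomial of degree at most $n$, with $\|H\|\le1$ and $\nu(H)\le r$ on $\mathbb T$. There is an $m\times r$ Laurent polynomial $C$ of degree $O(n)$ such that*
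$$
H\preceq CC^*\preceq c_1I\qquad\text{on }\mathbb T,
$$
*where $c_1$ is an absolute constant.*

We will start from a factorization $H=M^*JM$, with $J=\operatorname{diag}(I_r,-I_m)$ and no bound on $M$. The first lemma finds $J$-positive frames whose pairings with $M$ and with each other are nevertheless bounded. The second glues such frames together.

### 4.1 Local Frames

**Lemma 4.2.** *Let $M$ be an $(r+m)\times m$ polynomial of degree at most $n$, and suppose that $H=M^*JM$ satisfies $\|H\|\le1$ on $\mathbb T$. There are $(r+m)\times r$ polynomials $W_w$ of degree at most $n$, indexed by $w\in\mathbb T$, such that $(W_w^*JW_w)(w)=I$ and*
$$
\|M^*JW_w\|\lesssim\rho_w,\qquad\|W_{w'}^*JW_w\|\lesssim\rho_w\rho_{w'}\qquad\text{on }\mathbb T. \tag{4.1}
$$

*Proof. Step 1: estimates that do not involve the size of $M$.* Let $f=\sum_{s=1-n}^0f_s\zeta^s$ with $f_s\in\mathbb C^m$. Call a vector polynomial $V$ *attached to $f$* if $V_s=(Mf)_s$ for all $s\ge1$. It has degree at most $n$, and its value at any one point can be prescribed freely.

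Put $C=M^*JV$ and fix an *anchor* $a\in\mathbb T$. For $\zeta\in\mathbb T$, define $g^\zeta,b\in\mathbb C^{mn}$ by their blocks
$$
g^\zeta_t=\sum_{s\ge1}\zeta^{s-1}f_{t+s},\qquad b_t=\sum_{l=-n}^ta^{l-t}C_l\qquad(-n\le t\le-1),
$$
and let $g^\zeta_t=0$ for $t\ge0$. Summing geometric series gives
$$
\zeta g_t^\zeta-wg_t^w=(\zeta-w)\sum_{j=0}^{n-1}\zeta^jg^w_{t+j}=(\zeta-w)\sum_{j=0}^{n-1}w^jg^\zeta_{t+j}. \tag{4.2}
$$
In particular, $\|g^\zeta\|\le\rho_w(\zeta)\|g^w\|$.

Let $V'$ be attached to $f'$, with corresponding $C',g',b'$. None of $V-Mf$, $M^*$ and $V'^*$ contains a positive power. So $V'^*JV$ and $C'^*f$ have the same positive powers, and so do $C$ and $Hf$.

The positive powers of $V'^*JV$ therefore sum to $\sum_tC_t'^*\,\zeta g_t^\zeta$. Its negative powers are obtained by exchanging $V$ and $V'$ and taking adjoints. With (4.2), this gives
$$
(V'^*JV)(\zeta)=(V'^*JV)(a)+(\zeta-a)\,b'^*g^\zeta+\overline{(\zeta-a)}\,(g'^\zeta)^*b. \tag{4.3}
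$$

Next let $C_+$ and $C_-$ be the sums of the positive and the negative powers of $C$. Regard $g^w$ as the Laurent polynomial with coefficients $g_t^w$. Using (4.2) and the definition of $b$,
$$
C_+(\zeta)-C_+(w)=(\zeta-w)\sum_{j=0}^{n-1}\zeta^j(Hg^w)_j,\qquad
C_-(\zeta)-C_-(a)=(1-\zeta/a)\sum_{t=-n}^{-1}b_t\zeta^t .
$$
Cauchy–Schwarz, Parseval's identity and $\|H\|\le1$ now give
$$
\|C(\zeta)-C(w)\|\le\sqrt n\,\Big(|\zeta-w|\,\|g^w\|+\big(|\zeta-a|+|w-a|\big)\|b\|\Big). \tag{4.4}
$$

*Step 2: a frame away from the anchor.* Suppose that $n|w-a|\ge\delta$, where $0<\delta\le1$. Let $\mathcal E$ be an $r$-dimensional subspace on which $J$ is positive definite. The attached pairs $(f,V)$ with $V(a)\in\mathcal E$ form a space of dimension $mn+r$. Impose the $mn$ linear conditions
$$
g^w=n\,\overline{(w-a)}\,b .
$$
The solutions form a space of dimension at least $r$. On it, (4.3) reads
$$
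(V^*JV)(w)=(V^*JV)(a)+\tfrac2n\|g^w\|^2 .
$$
This form is positive definite, because $f\mapsto g^w$ is triangular and invertible.

Choose $r$ solutions that are orthonormal for the form $(V^*JV)(w)+\|C(w)\|^2$. From now on, $V,C,g,b$ denote the matrices with these $r$ columns. We have $\|C(w)\|\le1$, $\|g^w\|\le\sqrt n$ and $|w-a|\,\|b\|\le n^{-1/2}$. Also $|\zeta-a|\le|w-a|\,\rho_w(\zeta)/\delta$. By (4.2) and (4.4),
$$
(V^*JV)(a)\preceq I,\quad\|g^\zeta\|\le\sqrt n\,\rho_w(\zeta),\quad|\zeta-a|\,\|b\|\le\frac{\rho_w(\zeta)}{\delta\sqrt n},\quad\|C(\zeta)\|\le\frac{3\rho_w(\zeta)}\delta. \tag{4.5}
$$

Set $W=V+M\,C(w)$, where $C(w)$ is a constant matrix. At the point $w$,
$$
W^*JW=V^*JV+2C^*C+C^*HC\succeq V^*JV+C^*C=I.
$$
Let $W'$ be constructed at $w'$ with the same $a$ and $\mathcal E$. Then
$$
M^*JW=C+H\,C(w),
$$
$$
W'^*JW=V'^*JV+C'^*\,C(w)+C'(w')^*\,C+C'(w')^*H\,C(w).
$$
Cauchy–Schwarz in $\mathcal E$ gives $\|(V'^*JV)(a)\|\le1$. So (4.3) and (4.5) yield (4.1) for these frames, with constants depending only on $\delta$.

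*Step 3: a common anchor.* First apply Step 2 with $w=1$, $a=-1$, $\delta=1$ and $\mathcal E=\mathbb C^r\oplus0$. Call the results $V^0$ and $W^0$. By (2.1), there is an absolute $\delta_0\in(0,1]$ such that $(W^{0*}JW^0)(w)\succeq I/2$ whenever $n|w-1|\le\delta_0$. We use $W^0$ for all such $w$, noting that $\rho_1\le2\rho_w$.

For all other $w$, apply Step 2 with $a=1$, $\delta=\delta_0$ and $\mathcal E=\operatorname{range}V^0(1)$. This subspace is $r$-dimensional and $J$-positive by Step 2.

To bound the pairings of these frames with $W^0$, we check (4.5) for $V^0$ with the anchor changed to $1$. Only the third inequality needs an argument. For the old anchor, $\|b\|\le\frac12n^{-1/2}$ and $C_t=b_t+b_{t-1}$, with $b_{-n-1}=0$. So the block vector $(C_t)_{t<0}$ has norm at most $n^{-1/2}$. The new $b$ is a sum of $n$ truncated shifts of this vector. Hence $\|b\|\le\sqrt n$ and $|\zeta-1|\,\|b\|\le\rho_1(\zeta)/\sqrt n$, as required.

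Thus (4.1) holds for all pairs. Finally, multiply each frame on the right by $(W^*JW)(w)^{-1/2}$, which has norm at most $\sqrt2$. ∎

### 4.2 Gluing

We align consecutive frames by polar decompositions and then diagonalize the holonomy, as is done for one dimensional Wannier functions [17]. Let $\Lambda(u)=\max(0,1-|u|)$.

**Lemma 4.3.**

1. *Let $G_j$, $j\in\mathbb Z$, be an $L$-periodic sequence of $r\times r$ matrices. There are unitary matrices $Q_j$ with $Q_j^*G_jQ_{j+1}\succeq0$ and $Q_{j+L}=Q_je^{2\pi i\beta}$, where $\beta$ is diagonal with entries in $[0,1)$.*
2. *For every $\eta>0$ there is a real Schwartz function $\psi$, with Fourier transform supported in some $[-R,R]$, such that for all real $u$,*
$$
\sum_j\psi(u-j)=1,\qquad\sum_j(1+|u-j|)\,|\psi(u-j)-\Lambda(u-j)|\le\eta .
$$
3. *Let $h=2\pi/L$ and $\theta_j=\tau+jh$. If $W_j$ are polynomials of degree at most $n$ with $W_{j+L}=W_je^{2\pi i\beta}$, then*
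$$
V(e^{i\theta})=\sum_j\psi\Big(\frac{\theta-\theta_j}h\Big)W_j(e^{i\theta})\,e^{-i\beta\theta} \tag{4.6}
$$
*is a Laurent polynomial of degree at most $n+R/h+1$.*

*Proof.* For (1), choose periodic unitaries $O_j$ with $G_jO_j\succeq0$. Let $Q_0$ diagonalize $O_{L-1}\cdots O_0$, and define the other $Q_j$ by $Q_{j+1}=O_jQ_j$.

For (2), take a real Schwartz function $K$ of integral one, with Fourier transform supported in $[-1,1]$. Let $\psi$ be the convolution of $\Lambda$ with $RK(R\,\cdot)$. The integer translates of $\Lambda$ sum to one, and so do those of $\psi$. Since $\Lambda$ is Lipschitz with compact support, $\sup_u(1+|u|)^3|\psi(u)-\Lambda(u)|\to0$ as $R\to\infty$.

For (3), the function (4.6) is $2\pi$-periodic, and its frequencies have modulus at most $n+R/h+1$. ∎

*Proof of Theorem 4.1.* It suffices to treat $(H-\varepsilon I)/(1+\varepsilon)$ for $\varepsilon>0$. Indeed, the resulting majorants have bounded degree and norm, so a subsequence converges as $\varepsilon\to0$.

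After this replacement, $H$ is negative definite on $\ker A^*$, where $A$ comes from Theorem 3.1. Pad $A$ with zeros to $r$ columns. By compactness, $tAA^*-H\succ0$ on $\mathbb T$ for large $t$. Write $tAA^*-H=B^*B$ by Fejér–Riesz. Then $H=M^*JM$, where
$$
M=\begin{bmatrix}\sqrt t\,\zeta^nA^*\\ B\end{bmatrix}
$$
is a polynomial of degree at most $n$.

Let $L=K_0n$ for an integer $K_0\ge7$, and put $h=2\pi/L$ and $\theta_j=jh$. Let $W_j$ be the frame of Lemma 4.2 at $e^{i\theta_j}$. Multiplying by the unitaries of Lemma 4.3(1), we may assume that
$$
(W_j^*JW_{j+1})(e^{i\theta_j})\succeq0,\qquad W_{j+L}=W_je^{2\pi i\beta}.
$$
By (2.1) and (4.1), the $J$-pairings among $W_j$ and $W_{j+1}$ vary by $O(1/K_0)$ on $[\theta_j,\theta_{j+1}]$. On this interval, $\widetilde V=(1-u)W_j+uW_{j+1}$ with $u=(\theta-\theta_j)/h$ therefore satisfies
$$
\widetilde V^*J\widetilde V\succeq\big((1-u)^2+u^2-O(1/K_0)\big)I\succeq\tfrac38I,
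$$
for a suitable absolute $K_0$.

Define $V$ by (4.6). For every $l$ we have $\rho_{e^{i\theta_l}}(e^{i\theta})\le1+|\theta/h-l|$. By (4.1), replacing the weights $\Lambda$ by $\psi$ changes the last Gram matrix by $O(\eta)$. For a suitable absolute $\eta$ we obtain
$$
V^*JV\succeq\tfrac14I,\qquad\|M^*JV\|\lesssim1,\qquad\deg V\lesssim n.
$$
At each point, the range of $V$ is a maximal $J$-positive subspace, so its $J$-orthogonal complement is negative. Hence
$$
J\preceq JV(V^*JV)^{-1}V^*J\preceq4JVV^*J.
$$
Taking $C=2M^*JV$ gives $H\preceq CC^*$, with the stated bounds. ∎

## 5 Optimal Finitely Representable Approximations

We can now attain the bound (2.2) with finitely many coefficients.

**Theorem 5.1.** *Let $\boldsymbol z$ be a full shift, let $X=\sum_{k=0}^nX_k\boldsymbol z^k$ be an $m\times p$ tensor with $n\ge1$, and let $1\le r<\min(m,p)$.*

1. *There is a polynomial tensor $A$ of degree at most $n$, with at most $r$ columns and with $A^*A$ invertible, such that*
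$$
\|X-A(A^*A)^{-1}A^*X\|_{\rm op}=\gamma_r(X).
$$
2. *Let $\gamma>0$ satisfy $\gamma_r(X)\le\gamma\le\|X\|_{\rm op}$. There are finite tensors $C$ and $B$, of sizes $m\times r$ and $r\times p$, such that*
$$
\|X-CB\|_{\rm op}\le\gamma,\qquad\deg C\lesssim n,\qquad\deg B\lesssim n\|X\|_{\rm op}/\gamma .
$$

*In particular, (1.1) holds for all $N\ge1$, and some best approximation of $X$ among all quasitubal tensors of q-rank at most $r$ is finite.*

*Proof.* For (1), apply Theorem 3.1 to $XX^*-\gamma_r(X)^2I$. It gives $\|X^*v\|\le\gamma_r(X)\|v\|$ on $\ker A^*$, at every point of $\mathbb T$. Thus $\|(I-P_A)X\|_{\rm op}\le\gamma_r(X)$, and (2.2) gives equality.

For (2), normalize $\|X\|_{\rm op}=1$ and apply Theorem 4.1 to $XX^*-\gamma^2I$. With $Z=CC^*$, we have $XX^*\preceq\gamma^2I+Z$ and $0\preceq Z\preceq c_1I$.

Let $k\ge3$ be the least odd integer for which $R:=\gamma/\sin(\pi/2k)$ is at least $\sqrt{1+c_1}$. Then $k\lesssim1/\gamma$. Let $T$ be the odd polynomial with $T(\sin\phi)=\sin k\phi$, which is a Chebyshev polynomial up to sign. As in semi-iterative methods [7], define a residual polynomial $f$ by
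$$
\sigma f(\sigma^2-\gamma^2)=\gamma\,T(\sigma/R).
$$
The choice of $R$ gives $f(0)=1$ and $(\gamma^2+u)f(u)^2\le\gamma^2$ for $0\le u\le c_1$.

Write $1-f(u)=u\,g(u)$ and put $B=C^*g(Z)X$. Then $\deg B\lesssim kn$ and $X-CB=f(Z)X$. Finally,
$$
f(Z)XX^*f(Z)\preceq f(Z)(\gamma^2I+Z)f(Z)\preceq\gamma^2I.
$$

For (1.1), take $\gamma$ equal to its right side, or take $Y=0$ if that side is at least $\|X\|_{\rm op}$. For a finite minimizer, take $\gamma=\gamma_r(X)$ if this is positive, and $Y=X$ otherwise. ∎

**Corollary 5.2.** *Let the shift be full, and let $X$ be any quasitubal tensor with $\gamma_r(X)>0$, where $1\le r<\min(m,p)$. Suppose that $\|X-X'\|_{\rm op}\le\delta$ for a finite $X'$ of degree at most $n$, where $n\ge1$. Then some finite $Y$ of q-rank at most $r$ and degree $O(n\|X\|_{\rm op}/\gamma_r(X))$ satisfies $\|X-Y\|_{\rm op}\le\gamma_r(X)+2\delta$.*

*Proof.* Put $\gamma=\gamma_r(X)+\delta$. Then $\gamma\ge\gamma_r(X')$ and $\|X'\|_{\rm op}/\gamma\le\|X\|_{\rm op}/\gamma_r(X)$. If $\gamma>\|X'\|_{\rm op}$, take $Y=0$. Otherwise apply Theorem 5.1(2) to $\boldsymbol z^nX'$ and multiply the result by $\boldsymbol z^{-n}$. ∎

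**Implicit ranks.** With a budget on the implicit rank, the rank may vary from slice to slice. No assumption on the spectrum is then needed.

**Theorem 5.3.** *Let $\boldsymbol z$ be any shift, let $X=\sum_{k=0}^nX_k\boldsymbol z^k$ be $m\times p$, and let $q\ge0$. Among all quasitubal tensors of implicit rank at most $q$, the error $\|X-Y\|_{\rm op}$ is minimized by a tensor*
$$
Y=\sum_\Gamma\mathbf 1_\Gamma(\boldsymbol z)\,P_{A_\Gamma}X .
$$
*Here $\Gamma$ runs over a partition of $\mathbb T$ into at most $2mn$ points and the components of their complement, and each $A_\Gamma$ is a polynomial of degree at most $n$.*

*Proof.* Let $\nu_\gamma=\nu(XX^*-\gamma^2I)$, a function on $\mathbb T$. By monotone convergence, there is a least $\gamma\ge0$ with $\int\nu_\gamma(\widehat z)\,d\mu\le q$. Any $Y$ with error $\gamma'$ has $\operatorname{rank}\widehat Y\ge\nu_{\gamma'}(\widehat z)$ almost everywhere. So no admissible $Y$ has error below $\gamma$.

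Consider the lowest coefficient of the characteristic polynomial of $XX^*-\gamma^2I$ that is not identically zero. It has at most $2mn$ zeros on $\mathbb T$. Between them the rank is constant, and hence so is $\nu_\gamma$. By lower semicontinuity, $\nu_\gamma$ is no larger at the endpoints of a component than inside it.

Apply Theorem 3.1 to the closure of each component, with $r$ equal to the value of $\nu_\gamma$ on that component. At each exceptional point, use the leading $\nu_\gamma$ left singular vectors. The resulting $Y$ is admissible and has error at most $\gamma$. ∎

**Sharpness.** Both degree bounds in Theorem 5.1 are needed, and so is an assumption on the spectrum.

**Proposition 5.4.**

1. *The degree $n$ in Theorem 5.1(1) cannot be lowered, for any $n$ and $r$.*
2. *Let the shift be full. For every $n\ge1$ and $m\ge4$, there is an $m\times m$ polynomial $X$ of degree $n$ with $\|X\|_{\rm op}=2$ and $0<\gamma_{m-1}(X)\le\pi/m$, such that*
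$$
\|X-Y\|_{\rm op}\ge\min\{1,\ n/(eN)\}
$$
*for every $Y$ of q-rank below $m$ and degree at most $N$. Thus every finite minimizer has degree at least $n\|X\|_{\rm op}/(2e\gamma_{m-1}(X))$.*
3. *Let $\boldsymbol z$ be the cyclic shift of the t-product with $L\ge4$ slices. There is an $L\times L$ polynomial $X$ of degree one such that, if a best approximation of q-rank one equals $aB$ for a polynomial column $a$, then $\deg a\ge L/2$.*

*Proof.* For (1), stack $I_r$ above $\zeta^nI_r$ and append a zero column. Then $\gamma_r=0$, so $A$ must have the same range as $X$. Its lower block is therefore $\zeta^n$ times its upper block.

For (2), take $X=\zeta^nI-U$, where $U$ is diagonal with all the $m$-th roots of unity as entries. Then $\gamma_{m-1}=2\sin(\pi/2m)$. If $N<n$, the coefficient of $\zeta^n$ in $X-Y$ is $I$, and the error is at least $1$. If $N\ge n$, note that $\det Y$ vanishes identically. On $|\zeta|=e^{1/N}$, the maximum principle for $\zeta^{-N}(X-Y)$ outside the disc gives
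$$
n/N\le e^{n/N}-1\le\sigma_m(X(\zeta))\le\|X(\zeta)-Y(\zeta)\|\le e\,\|X-Y\|_{\rm op}.
$$

For (3), let $\theta_j=2\pi j/L$, with indices modulo $L$, and take $X=2^{-1/2}\operatorname{diag}(1+e^{-i\theta_l}\zeta)$. Then $H=XX^*-\gamma_1^2I$ is diagonal, with entries $h_l=\cos(\theta-\theta_l)-\cos(2\pi/L)$.

Optimality requires $H$ to be nonpositive on $a^\perp$ at every $\theta_j$. At that point $h_j>0$, $h_{j\pm1}=0$, and the other entries are negative. This forces
$$
a_j\ne0,\qquad a_{j\pm1}=0,\qquad\sum_{l:\,h_l\ne0}|a_l|^2/h_l\ge0 .
$$
Let $d=\deg a$. It follows that $a_l=h_lc_l$, where $c_l\ne0$ is a Laurent polynomial supported on $d-1$ consecutive powers. Moreover, $\sum_lh_l|c_l|^2\ge0$ at each $\theta_j$.

If $d<L/2$, the average of this sum over the $\theta_j$ equals its mean over $\mathbb T$. But the largest eigenvalue of a tridiagonal Toeplitz matrix gives $\int\cos(\theta-\theta_l)|c_l|^2\le\cos(\pi/d)\int|c_l|^2$. Hence every $\int h_l|c_l|^2$ is negative, a contradiction. ∎

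## 6 Approximation in the Hilbert Space Norm

In this section $\mathcal H=\ell_2(\mathbb Z)$ with linear convolution, and $\boldsymbol z$ is the unit delay. This algebra has no minimal idempotents, so the finite truncations of [19] are unavailable. For $X=\sum_kX_k\boldsymbol z^k$ with $\|X\|_{\mathcal H}^2=\sum_k\|X_k\|_F^2<\infty$, the optimal squared error at q-rank $r$ is
$$
\epsilon_r^2=\frac1{2\pi}\int_0^{2\pi}\sum_{j>r}\sigma_j(X(e^{i\theta}))^2\,d\theta .
$$
We call $\|X-Y\|_{\mathcal H}^2-\epsilon_r^2$ the **excess** of $Y$. For an integer $N\ge1$, put
$$
X^{(N)}=\sum_{|k|\le N}X_k\boldsymbol z^k,\qquad\omega_j^2=\sum_k\min(1,|k|/N)^{2j}\,\|X_k\|_F^2\quad(j=1,2).
$$

**Theorem 6.1.** *Let $X\in\ell_2(\mathbb Z)^{m\times p}$ and $1\le r<\min(m,p)$. There is a finite $m\times r$ tensor $A$ of degree $O(N)$, with $\frac14I\preceq A^*A\preceq4I$, such that*
$$
\|X-P_AX^{(N)}\|_{\mathcal H}^2-\epsilon_r^2\ \lesssim\ \epsilon_r\omega_2+\omega_1^2\ \le\ 2\|X\|_{\mathcal H}\,\omega_2 .
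$$
*In particular:*

1. *If $0<s\le2$ and $\sum_k(1+|k|)^{2s}\|X_k\|_F^2\le1$, the excess is $O(N^{-s})$.*
2. *If $X$ is finite of degree $n\ge1$ and $0<\varepsilon\le\frac12$, some finite tensor of q-rank at most $r$ and degree $O(n\varepsilon^{-1/2}\log(1/\varepsilon))$ has excess at most $\varepsilon\|X\|_{\mathcal H}^2$.*

*Proof.* We write all functions in terms of $\theta$ and fix Borel representatives. Let $S=XX^*$, and let $P(\theta)$ project onto $r$ leading eigenvectors of $S(\theta)$.

Put $h=2\pi/N$ and $\theta_j=\tau+jh$, with $\tau$ to be chosen. Let $U_j$ be an isometry onto the range of $P_j=P(\theta_j)$. Align these by Lemma 4.3(1), so that $U_j^*U_{j+1}\succeq0$. Define $A$ by (4.6), with $W_j=U_j$ and $\eta=1/5$. The singular values of $(1-u)U_j+uU_{j+1}$ lie in $[2^{-1/2},1]$ for $0\le u\le1$, so those of $A$ lie in $[\frac12,2]$.

*Step 1: a pointwise bound.* Fix $\theta$ and renumber so that $\theta_0\le\theta<\theta_1$. Let $\lambda$ be the $r$-th eigenvalue of $S$, and put $W=|S-\lambda I|^{1/2}$. Then $W$ commutes with $P$, and $W^2=(S-\lambda I)(2P-I)$. For every orthogonal projection $Q$ of rank $r$, expanding the square gives
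$$
\|(P-Q)W\|_F^2=\operatorname{Tr}S(P-Q)=\|(I-Q)X\|_F^2-\|(I-P)X\|_F^2. \tag{6.1}
$$
Put $d_j=\|(P-P_j)W\|_F$.

We use the direct rotation of Davis and Kahan [5]. Diagonalize $U_j^*U_{j+1}$, with eigenvalues $\cos\alpha_l$ and $\alpha_l\in[0,\pi/2]$. In this basis, corresponding columns of $U_j$ and $U_{j+1}$ span mutually orthogonal planes or lines. Rotating each plane gives a unitary $R_j$ with $R_jU_j=U_{j+1}$.

On such a plane, $R_j-I$ scales lengths by $2\sin(\alpha_l/2)$, while $P_j-P_{j+1}$ scales them by $\sin\alpha_l$. Both vanish on the orthogonal complement of the planes. Therefore
$$
\|(R_j^{\pm1}-I)W\|_F\le\sqrt2\,(d_j+d_{j+1}).
$$

Write $U_j=G_jU_0$, where $G_j$ is the product of the intervening rotations or their inverses. Put $G=\sum_j\psi((\theta-\theta_j)/h)\,G_j$. Then $\|G\|\le2$, and $A$ equals $GU_0$ times a unitary. Telescoping and the decay of $\psi$ give
$$
\|(G-I)W\|_F+\|(G^*-I)W\|_F\lesssim D:=\sum_j(1+|j|)^{-5}d_j .
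$$

Now take $Q=P_A$. We have $Q-P_0=Q(I-P_0)-(I-Q)P_0$, and
$$
(I-Q)P_0=(I-Q)(I-G)P_0,\qquad Q(I-P_0)=GU_0(U_0^*G^*GU_0)^{-1}U_0^*(G^*-I)(I-P_0).
$$
Multiply both identities on the right by $W$. Replacing the rightmost $P_0$ by $P$ costs $O(d_0)$, and $P$ commutes with $W$. Hence $\|(Q-P)W\|_F\lesssim D$. By Cauchy–Schwarz,
$$
\operatorname{Tr}S(P-P_A)(\theta)\lesssim\sum_j\Big(1+\frac{|\theta-\theta_j|}h\Big)^{-5}\operatorname{Tr}S(\theta)\big(P(\theta)-P(\theta_j)\big). \tag{6.2}
$$

*Step 2: choosing the grid.* Average the right side of (6.2) over $\theta$ and over $\tau\in[0,h)$. By (6.1), the result is
$$
\int_{\mathbb R}(1+|u|)^{-5}E(hu)\,du,\qquad E(v)=\|(I-P)X(\cdot-v)\|_{\mathcal H}^2-\epsilon_r^2\ge0 .
$$
Choose a $\tau$ for which the average over $\theta$ is at most this value. With $\Delta_v=X(\cdot+v)-X$, expanding the squares gives
$$
E(v)+E(-v)\le2\epsilon_r\|\Delta_v+\Delta_{-v}\|_{\mathcal H}+2\|\Delta_v\|_{\mathcal H}^2 .
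$$
For $v=hu$, Parseval's identity bounds this by a constant times $(1+|u|)^2(\epsilon_r\omega_2+\omega_1^2)$. So $P_AX$ has excess $O(\epsilon_r\omega_2+\omega_1^2)$.

By orthogonality, replacing $P_AX$ by $P_AX^{(N)}$ adds at most $\|X-X^{(N)}\|_{\mathcal H}^2\le\omega_1^2$. Finally, $\epsilon_r\le\|X\|_{\mathcal H}$, and $\omega_1^2\le\|X\|_{\mathcal H}\,\omega_2$ by Cauchy–Schwarz.

*Step 3: consequences.* In (1) we have $\omega_2\le N^{-s}$. In (2) we have $\omega_2\le(n/N)^2\|X\|_{\mathcal H}$, and we take $N\ge n$ of order $n\varepsilon^{-1/2}$. The finite tensor
$$
Y=\big(I-(I-AA^*/4)^k\big)X
$$
lies in the range of $A$ and satisfies $\|Y-P_AX\|_{\mathcal H}\le(15/16)^k\|X\|_{\mathcal H}$. Take $k$ of order $\log(1/\varepsilon)$ and use orthogonality again. ∎

**Proposition 6.2.** *The rate in Theorem 6.1(1) is sharp, and the degree in Theorem 6.1(2) is sharp up to the logarithm. More precisely, for $m=p=2$ and $r=1$:*

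1. *For each $N\ge1$ and $0<s\le2$, some $X$ as in Theorem 6.1(1) has excess $\gtrsim N^{-s}$ for every $Y=aB$ whose left factor $a$ has degree at most $N$.*
2. *For $X=\frac12\operatorname{diag}(1+\boldsymbol z^n,1-\boldsymbol z^n)$ and $N\ge n\ge1$, every $Y$ of q-rank at most one and degree at most $N$ has excess $\gtrsim(n/N)^2$.*

*Proof.* For (1), take $X=\operatorname{diag}(1+\delta\cos K\theta,\,1-\delta\cos K\theta)$ with $K=8N$ and $\delta=K^{-s}$. An absolute multiple of $X$ meets the hypothesis. We may assume $a\neq0$. The function $u=(|a_1|^2-|a_2|^2)/\|a\|^2$ changes sign at most $4N$ times, and the pointwise excess is at least $2\delta(|\cos K\theta|-u\cos K\theta)\ge0$. On at least half of the $K$ periods, $u$ keeps its sign. Integrating over those periods gives excess $\gtrsim\delta$.

For (2), let $Q$ be a projection of rank one with $QY=Y$, at angle $\alpha$ to $P$. The pointwise excess is
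$$
|\cos n\theta|\sin^2\alpha+\|QX-Y\|_F^2\ \ge\ \tfrac12|\cos n\theta|\,\|PX-Y\|_F^2 .
$$
Keep the entry $(1,1)$ and average it over translations by $2\pi/n$. It then suffices to show
$$
\int|\cos\theta|\,|f-y|^2\,d\theta\gtrsim K^{-2},\qquad f=\tfrac12(1+e^{i\theta})\mathbf 1_{\cos\theta>0},
$$
for $y$ of degree at most $K=N/n$. By monotonicity we may assume that $K$ is large.

Let $\varphi$ be an even real Schwartz function with $\varphi(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Put $G(\theta)=\sum_l\varphi(K(\theta-\pi/2+2\pi l))$. Then $\int yG'=0$, while integration by parts gives $\int fG'=(1+i)/2+O(1/K)$.

By symmetry, $G'$ vanishes at $\pm\pi/2$. Hence $|G'|\lesssim K^2|\cos\theta|(1+Kd)^{-3}$, where $d$ is the distance from $\theta$ to $\pi/2$ on the circle. It follows that $\int|G'|^2/|\cos\theta|\lesssim K^2$. Cauchy–Schwarz applied to $\int(f-y)G'$ completes the proof. ∎

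## 7 Computational Point of View

A polynomial tensor of degree $n$ has $mp(n+1)$ coefficients. The minimizer of Theorem 5.1(1) is determined by the finite tensors $A$ and $A^*X$, which have at most $mr(n+1)+rp(2n+1)$ coefficients. Up to a factor of two, this is the compression ratio of a rank $r$ matrix factorization. The minimizer of Theorem 5.1(2) needs no inversion and has $O(nr(m+p\|X\|_{\rm op}/\gamma_r))$ coefficients.

For a small example, take $X=\frac12\operatorname{diag}(1+\boldsymbol z,1-\boldsymbol z)$ with a full shift, so that $\gamma_1=2^{-1/2}$. Its truncated SVD jumps at $\zeta=\pm i$. But $|1+\zeta|^2+|1-\zeta|^2=4$ on $\mathbb T$, so the tensor
$$
Y=\frac14\begin{bmatrix}1\\1\end{bmatrix}\begin{bmatrix}1+\boldsymbol z&1-\boldsymbol z\end{bmatrix}
$$
has error exactly $2^{-1/2}$ on every slice. It is a minimizer of degree one.

The construction in Section 3 uses exact roots of determinants, and Theorem 4.1 involves a limit. We make no claim about numerical stability or running time.

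## 8 Conclusions and Future Directions

For polynomial tensors in a full shift, the Eckart–Young error in operator norm is attained by a finite tensor, and we have determined the worst-case degree up to an absolute constant. Under linear convolution, exact attainment fails in the Hilbert space norm, but the excess decays at a rate independent of dimensions and gaps.

Three questions remain. A logarithmic factor separates Theorem 6.1(2) from its lower bound. Our approximants may be complex even when the data are real. Finally, using these results in practice would require a stable algorithm for Theorem 4.1.
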